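\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximability of the Multiobjective Spanner Problem on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximability of the Multiobjective Spanner Problem}
\institute{}
\maketitle

\begin{abstract}
The \emph{Multiobjective Spanner (MSp)} problem asks for the trade-off between cost and stretch in a graph whose edge costs and edge lengths are unrelated. Bökler and Jasper showed that its non-dominated set can be exponentially large even on outerplanar graphs, and left its approximation to future work. We give an approximation scheme for undirected graphs with non-negative costs that exclude a fixed minor. It approximates every non-dominated point of stretch at most $T$ within a factor of $1+\eps$ in both objectives, in time $2^{\poly(\log(nT),1/\eps)}$ times a polynomial in the input size. In particular, for fixed $\eps$ the whole non-dominated set is approximated in quasi-polynomial time if the lengths are quasi-polynomially bounded, or if the costs are a non-decreasing function of the lengths. To our knowledge, no constant-factor approximation for independent costs and lengths was known even on planar graphs. Unless \textbf{NP} has quasi-polynomial algorithms, no such scheme exists on toroidal graphs if the stretch has to be met exactly or if the graph is directed.
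\end{abstract}

\section{Introduction}
The \emph{Multiobjective Spanner (MSp)} problem of Bökler and Jasper \cite{BJ22} asks how cheap a network can be for each level of detour that its users accept. A \emph{spanner} of a connected graph $G=(V,E)$ is a set $S\subseteq E$ for which $(V,S)$ is connected. It is judged by its total cost and by its \emph{stretch}, the largest factor by which it increases a distance.

\begin{definition}[Multiobjective Spanner (MSp) Problem \cite{BJ22}]
An instance consists of a connected, undirected graph $G=(V,E)$ on $n\geq 2$ vertices, costs $c\colon E\to\mathbb N$ and lengths $\ell\colon E\to\mathbb N_+$. Let $d^S$ denote the $\ell$-distance in $(V,S)$. The two objectives to be minimized over all spanners $S$ are
\[ f_1(S)=\sum_{e\in S}c(e) \quad\text{and}\quad f_2(S)=\max_{u\neq v}\frac{d^S(u,v)}{d^E(u,v)}. \]
The \emph{non-dominated set} $\mathcal Y_N$ consists of the componentwise minimal value vectors $(f_1(S),f_2(S))$.
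\end{definition}
The original definition also permits negative costs. We exclude them, since we are interested in multiplicative guarantees. In the directed version \emph{diMSp}, a spanner has to preserve reachability, and the maximum ranges over the pairs joined by a directed path. For $t\geq1$, we write $\OPT(t)$ for the least cost of a spanner of stretch at most $t$.

The MSp was proposed as a model for planning infrastructure. Such networks are often planar or close to planar, and the cost of a connection may say little about its length: a short tunnel is expensive, while a long existing road is free. Planarity does not make the exact problem tractable. Already on degree-3 bounded outerplanar graphs, $\mathcal Y_N$ can have exponential size, and on general unweighted graphs it cannot be computed in output-polynomial time unless $\mathbf P=\mathbf{NP}$ \cite{BJ22}. Bökler and Jasper therefore name approximation as a direction for further research.

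Most approximation results for spanners tie the cost of an edge to its length. In unweighted graphs, the Minimum 2-Spanner problem is \textbf{NP}-hard to approximate within any constant factor \cite{Kor01}. For fixed $t$, Dragan, Fomin and Golovach \cite{DFG11} gave an approximation scheme on unweighted apex-minor-free graphs. For planar graphs with $c=\ell$, the greedy spanner of stretch $1+\eps$ costs at most $1+2/\eps$ times as much as a minimum spanning tree \cite{ADDJS93}. In the same setting, Le, Solomon, Than, Tóth and Zhang \cite{LSTTZ25} obtain cost $\mathcal O(\OPT(1+\eps))$ with stretch $1+\eps\cdot2^{\mathcal O(\log^*(1/\eps))}$ in polynomial time. For independent costs and lengths, the known ratios on general graphs without loss in the stretch are polynomial in $n$ \cite{BCJ25,GKL23}. The parameterized complexity of this case is studied in \cite{BaCJ26}.

Independent costs and lengths also appear in length-constrained network design, where polylogarithmic bicriteria guarantees are known on general graphs \cite{HHZ21,MRSRRH98}. For planar graphs with one root and one distance bound, Hershkowitz and Huang \cite{HH25} exceed the bound by a factor of $1+\eps$ and approximate the cost within $\mathcal O(\log^{1+\eps}n)$ in polynomial time, or within $\mathcal O(\log n)$ in quasi-polynomial time. See \cite{CJ26,HHJK26} for subsequent work. Without distance bounds, Cohen-Addad \cite{CA22} gave quasi-polynomial approximation schemes for Steiner tree and related problems on minor-free graphs.

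In multiobjective optimization, the standard substitute for a large non-dominated set is due to Papadimitriou and Yannakakis \cite{PY00}. A set $\mathcal S$ of spanners is an \emph{$\eps$-Pareto set} if for every spanner $S$ there is an $S'\in\mathcal S$ with $f_1(S')\leq(1+\eps)f_1(S)$ and $f_2(S')\leq(1+\eps)f_2(S)$. Such a set also contains a $(1+\eps)$-approximate solution for every non-negative weighted sum of the objectives. If the condition is only required for spanners with $f_2(S)\leq T$, we call $\mathcal S$ an $\eps$-Pareto set \emph{up to stretch $T$}.

\subsubsection{Contribution and Organisation.}
Section~\ref{sec:prelim} collects notation and the known results that we use. Sections~\ref{sec:sep} to~\ref{sec:scheme} prove our main result.

\begin{theorem}\label{thm:main}
Fix $h\in\mathbb N_+$. Given an MSp instance $I$ with non-negative costs on a $K_h$-minor-free graph, a number $T\in\mathbb N_+$ and $\eps\in(0,1]$, an $\eps$-Pareto set up to stretch $T$ can be computed deterministically in time
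\[ 2^{\poly(\log(nT),\,1/\eps)}\cdot|I|^{\mathcal O(1)}. \]
\end{theorem}
The costs and lengths may be unrelated and exponentially large. For fixed $\eps$, the running time is quasi-polynomial whenever $T\leq 2^{\poly(\log n)}$. In two common situations this covers all of $\mathcal Y_N$.

\begin{corollary}\label{cor:front}
Fix $h$ and $\eps$. On $K_h$-minor-free instances with non-negative costs, an $\eps$-Pareto set can be computed in quasi-polynomial time if (a) the ratio of the largest to the smallest length is at most $2^{\poly(\log n)}$, or (b) the costs are a non-decreasing function of the lengths.
\end{corollary}

The main difficulty is that a stretch bound imposes distance constraints at all length scales at once. The usual way to split a planar instance is to buy a few separating paths and to send all crossing connections through portals on them \cite{AGKKW98}. Here, a cheap separating path may be very long, and the many short connections that cross it cannot afford the detour to a portal. A short separating path may be too expensive to buy.

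We build a separator from paths that each have a length scale of their own. Around each path, the region that is cheaply reachable at this scale contains only a tiny part of an optimal solution. Both sides of the separator can therefore pay for this region, which takes care of the short connections. The long ones can afford the detour to a portal.

Several ingredients are known. Linear combinations of cost and length are used in \cite{HHZ21,MRSRRH98}, and for planar separators at a single scale in \cite{HH25}. Separators derived from a random sample of an unknown optimum appear in \cite{PLW20}. We also use heavy paths \cite{ST83}, the grid argument for $(k,r)$-centers \cite{DFHT05} and shifting \cite{Bak94}. The new part is a single separator that serves all scales, together with the rerouting across it.

Section~\ref{sec:hard} shows the limits of Theorem~\ref{thm:main}. First, the loss in the stretch is necessary. Note that toroidal graphs are $K_8$-minor-free.

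\begin{theorem}\label{thm:exact}
There is an $\eps_1>0$ such that it is \textbf{NP}-hard to compute, for a given $t\leq n$, a spanner of stretch at most $t$ and cost at most $(1+\eps_1)\OPT(t)$, even on degree-3 bounded toroidal graphs with unit lengths.
\end{theorem}
Second, the directed version behaves differently from the undirected one. This is in contrast to the exact complexity results of \cite{BJ22}.

\begin{theorem}\label{thm:directed}
For every constant $\alpha\geq1$, it is \textbf{NP}-hard to compute, for a given $t$, a directed spanner of stretch at most $\alpha t$ and cost at most $(1+\eps_1)\OPT(t)$. This holds even on degree-4 bounded acyclic toroidal digraphs with polynomially bounded costs, lengths and $t$.
\end{theorem}
Third, the excluded minor is needed. Let \textbf{QP} denote quasi-polynomial time.

\begin{corollary}\label{cor:dichotomy}
Assume $\mathbf{NP}\not\subseteq\mathbf{QP}$. Consider the MSp with non-negative costs and polynomially bounded lengths on a minor-closed class $\mathcal C$. Then $\eps$-Pareto sets can be computed in quasi-polynomial time for every fixed $\eps>0$ if and only if $\mathcal C$ is not the class of all graphs.
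\end{corollary}
We close with open questions in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
We write $[k]=\{1,\dots,k\}$ and extend weight functions to sets and paths by summation. For an edge set $S$, let $V(S)$ be the set of ends of its edges. The subpath of a path $Q$ between $x$ and $y$ is $Q[x,y]$. A path may consist of a single vertex. Without loss of generality, $1/\eps$ is an integer. Hidden constants and polynomials may depend on $h$.

As in \cite[Lemma 2]{BJ22}, the stretch only has to be checked on edges.

\begin{observation}\label{obs:edges}
A set $S\subseteq E$ is a spanner with $f_2(S)\leq t$ if and only if $d^S(u,v)\leq t\,\ell(e)$ for every $e=\{u,v\}\in E$. Necessity follows from $d^E(u,v)\leq\ell(e)$, and sufficiency by summing along a shortest path of $G$. The same holds for digraphs.
\end{observation}

We make shortest paths unique in the usual way. Given positive edge weights, we add $\xi2^i$ to the weight of the $i$-th edge for an infinitesimal $\xi>0$, only for the purpose of breaking ties. The resulting shortest paths are called \emph{canonical}. There are at most $n^2$ of them, and their subpaths are canonical as well.

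\begin{lemma}\label{lem:hit}
Let $\mu$ be a non-negative weight function on a finite set $\Omega$ with $\mu(\Omega)>0$, and let $\mathcal F$ be a family of at most $M$ subsets of $\Omega$, where $M\geq2$. For every $k\in\mathbb N_+$, some set of at most $k$ elements meets every member of $\mathcal F$ of weight greater than $\mu(\Omega)\ln(M)/k$.
\end{lemma}
\begin{proof}
Draw $k$ elements independently with probabilities proportional to $\mu$. Each such member is missed with probability less than $e^{-\ln M}=1/M$. Now apply the union bound. \qed
\end{proof}

A vertex set is \emph{connected} if it induces a connected subgraph. Two vertex sets \emph{touch} if they intersect or are joined by an edge. The \emph{torso} of a bag $Y$ of a tree decomposition arises from $G[Y]$ by turning the intersection of $Y$ with each neighbouring bag into a clique. We need two standard facts about tree decompositions \cite{Die17}.
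\begin{itemize}
\item[(T1)] For every family of pairwise touching connected sets, some bag meets all of them.
\item[(T2)] For every bag $Y$, the neighbourhood of each component of $G-Y$ is a clique in the torso of $Y$.
\end{itemize}

We also use two results on excluded minors. Let $\mathcal L(\lambda)$ be the class of graphs such that, in each of their minors and for each $r$, every ball of radius $r$ induces a subgraph of treewidth at most $\lambda r$. An \emph{apex graph} becomes planar after deleting one vertex. The graph $\Gamma_s$ arises from the grid on $[s]^2$ by adding parallel diagonals to all cells and then joining one corner of degree two to all boundary vertices.

\begin{proposition}[Grohe {\cite[Theorem 4.2 of the arXiv version]{Gro03}}]\label{prop:grohe}
For every $h$ there is a $\lambda\in\mathbb N_+$ such that every $K_h$-minor-free graph has a tree decomposition in which each torso belongs to $\mathcal L(\lambda)$ after deleting at most $\lambda$ vertices.
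\end{proposition}

\begin{proposition}[Fomin, Golovach and Thilikos \cite{FGT11}]\label{prop:fgt}
For every apex graph there is a constant $\gamma$ such that every connected graph that excludes it as a minor and has treewidth at least $\gamma s$ can be turned into $\Gamma_s$ by contracting edges.
\end{proposition}

\section{Separators}\label{sec:sep}
In this section and the next, $G=(V,E)$ is a $K_h$-minor-free graph with $n$ vertices and at least two edges. It need not be connected. Its costs are non-negative and its lengths lie in $[\Delta]$. We call a vertex set \emph{large} if it is connected and more than half of the edges have an end in it. Any two large sets touch.

Our goal is a set that meets every large set and consists of few well-behaved paths. We first find separators that consist of few parts of a given partition. Afterwards, we construct a suitable partition.

\begin{lemma}\label{lem:parts}
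There is a $\kappa\in\mathbb N_+$, depending only on $h$, and a set $A\subseteq V$ with $|A|\leq\kappa$ such that the following holds for all $k,r\in\mathbb N_+$. Let $C$ be the vertex set of a large component of $G-A$, and let $\Pi$ be a partition of $C$ into connected sets. Suppose that the graph obtained from $G[C]$ by contracting each part is covered by at most $k$ balls of radius $r$. Then there are at most $\kappa r\sqrt k$ parts whose union, together with $A$, meets every large set.
\end{lemma}
\begin{proof}
Take the tree decomposition of Proposition~\ref{prop:grohe}. By (T1), some bag $Y$ meets all large sets. Choose $A\subseteq Y$ with $|A|\leq\lambda$ such that deleting $A$ from the torso of $Y$ leaves a graph $G_Y\in\mathcal L(\lambda)$.

By (T2), the vertices that a path of $G-A$ has in $Y$ form, in their order, a path of $G_Y$. Hence, if $U\subseteq V\setminus A$ is connected and meets $Y$, then $U\cap Y$ is connected in $G_Y$. This applies to $C$ and to every part that meets $Y$. Let $\widehat G$ arise from $G_Y[C\cap Y]$ by contracting the intersection of each such part with $Y$. Then $\widehat G$ is a connected minor of $G_Y$, and its nodes are the parts that meet $Y$.

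We first bound the treewidth of $\widehat G$. Consider two parts that meet $Y$ and lie in one of the given balls. Their vertices in $Y$ are joined by a path of $G[C]$ that visits at most $2r+1$ parts, so their distance in $\widehat G$ is at most $2r$. Thus, $\widehat G$ is covered by at most $k$ balls of radius $2r$, and so is every contraction of $\widehat G$.

Let $s=5r(\lfloor\sqrt k\rfloor+2)$. The vertices $(5ra,5rb)$ of $\Gamma_s$ with $a,b\in[\lfloor\sqrt k\rfloor+1]$ have pairwise distance greater than $4r$. Indeed, a path between two of them has at least $5r$ edges if it avoids the boundary, and at least $8r$ edges otherwise. There are more than $k$ such vertices, so $\Gamma_s$ is not a contraction of $\widehat G$. Moreover, $\widehat G$ excludes the apex graph formed by a $(\lambda+1)\times(\lambda+1)$ grid and a universal vertex, because this graph has radius $1$ and treewidth greater than $\lambda$. By Proposition~\ref{prop:fgt}, the treewidth of $\widehat G$ is less than $\gamma s\leq15\gamma r\sqrt k$. For a suitable $\kappa\geq\lambda$, we can therefore fix a tree decomposition of $\widehat G$ with bags of size at most $\kappa r\sqrt k$.

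Now let $U$ be a large set that avoids $A$. It touches $C$, so it is contained in $C$. The parts that meet $U\cap Y$ form a non-empty connected set $\widehat U$ in $\widehat G$. We claim that any two such sets $\widehat U$ and $\widehat U'$ touch. There are $v\in U$ and $v'\in U'$ that are equal or adjacent. If both lie in $Y$, the claim follows. Otherwise, both lie in the union of a component $W$ of $G-Y$ and its neighbourhood. Since $U$ and $U'$ are connected and meet $Y$, each of them contains a neighbour of $W$ in $Y$, and the claim follows from (T2). By (T1), one bag of the decomposition of $\widehat G$ meets all sets $\widehat U$. The parts in this bag are as required. \qed
\end{proof}

\subsubsection{Walls and Zones.}
Let $A\subseteq V$ and let $B>0$ be a cost budget. Put $J=\lceil\log_2(n\Delta)\rceil+1$, so that every path has length at most $2^{J-1}$. For $j\in\{-1,0,\dots,J\}$, define
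\[ w_j(e)=\frac{c(e)}{B}+\frac{\ell(e)}{2^j}, \]
and let $\rho_j$ be the $w_j$-distance in $G-A$.

For $0\leq j\leq J$, a \emph{wall of level $j$} is a canonical $w_j$-shortest path $\sigma$ of $G-A$ with $w_j(\sigma)\leq1$. It has cost at most $B$ and length at most $2^j$. A \emph{wall of level $J+1$} is any canonical $w_J$-shortest path of $G-A$. We regard the level as part of the wall, so there are at most $M=n^2(J+2)$ walls. The \emph{zone} of a wall $\sigma$ of level $j$ is
\[ Z(\sigma)=\{y\in V\setminus A : \rho_{j-1}(y,z)\leq1\text{ for some vertex $z$ of }\sigma\}. \]

Fix $\delta\leq1/8$ with $1/\delta\in\mathbb N_+$, and let
\[ r=\lceil\log_2n\rceil+J+2,\qquad k=\left\lceil\frac{4\kappa r\ln M}{\delta}\right\rceil^2,\qquad q=\kappa r\sqrt k. \]
Note that $q=\mathcal O(\log^3(n\Delta)/\delta)$ does not depend on $B$.

\begin{definition}[Split]
A \emph{split} for the budget $B$ consists of sets $A,R\subseteq V$ and a set $\Sigma$ of walls with respect to $A$ and $B$. Its \emph{separator} $X$ is the union of $A$, $R$ and the vertex sets of the walls in $\Sigma$. Its \emph{buffer} $E_Z$ is the set of edges with an end in the zone of some wall in $\Sigma$. We require that $|A|\leq\kappa$, that $|R|+|\Sigma|\leq q$, that $X$ meets every large set, and that $|E_Z|\leq\delta|E|$.
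\end{definition}

\begin{lemma}\label{lem:split}
For every $B>0$ and every $S\subseteq E$ with $c(S)>0$, there is a split for $B$ with $c(S\cap E_Z)\leq\delta\,c(S)$.
\end{lemma}
\begin{proof}
Take $A$ from Lemma~\ref{lem:parts}. If $G-A$ has no large component, then $R=\Sigma=\emptyset$ is as required. Otherwise, let $C$ be the vertex set of the large component. Define
\[ \mu(v)=\frac{\deg(v)}{|E|}+\frac{1}{c(S)}\sum_{e\in S:\,v\in e}c(e), \]
so that $\mu(V)=4$. By Lemma~\ref{lem:hit}, some set $N$ of at most $k$ vertices meets the zone of every wall $\sigma$ in $C$ with $\mu(Z(\sigma))>4\ln(M)/k$. These zones lie in $C$, so we may assume $\emptyset\neq N\subseteq C$.

\emph{A forest.} Let $V_j=\{v\in C:\rho_j(v,N)\leq1\}$ for $-1\leq j\leq J$, and let $V_{J+1}=C$. Since $w_{-1}(e)\geq2$ for every edge and $w_j$ decreases with $j$,
\[ N=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_{J+1}=C. \]
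The \emph{level} of $v\in C$ is the least $j$ with $v\in V_j$. For a vertex $v$ of level $j\geq0$, let $Q_v$ be the shortest path from $v$ to the set $N$ in $G-A$ with respect to $w_{\min\{j,J\}}$, with ties broken as before. The \emph{parent} of $v$ is the second vertex $v'$ of $Q_v$. Its level is at most $j$. If its level equals $j$, then $Q_{v'}$ is $Q_v$ without its first vertex. Hence, the parent relation has no cycles. It defines a spanning forest of $G[C]$ with root set $N$, in which levels do not increase towards the roots.

\emph{A partition.} For each vertex with children, keep only the edge to one child with the most descendants. Then delete all remaining edges between different levels. The components form a partition $\Pi$ of $C$ into paths, in which each root is a part by itself. On the way from a vertex to its root, the number of descendants at least doubles at every edge deleted in the first step, and the level changes at most $J+2$ times. After contracting the parts, every node is therefore within distance $r$ of a root.

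Consider a part $\sigma$ whose vertices have level $j\geq0$, and let $v$ be its vertex farthest from the root. Then $\sigma$ is an initial segment of $Q_v$, so it is a wall of level $j$. It avoids $V_{j-1}$, which means that its zone avoids $N$. By the choice of $N$, we get $\mu(Z(\sigma))\leq4\ln(M)/k$.

\emph{The split.} Lemma~\ref{lem:parts} yields at most $q$ parts that, together with $A$, meet every large set. Let $R$ consist of the roots among them and $\Sigma$ of the others. Then
\[ \frac{|E_Z|}{|E|}+\frac{c(S\cap E_Z)}{c(S)}\leq\sum_{\sigma\in\Sigma}\mu(Z(\sigma))\leq\frac{4q\ln M}{k}=\frac{4\kappa r\ln M}{\sqrt k}\leq\delta, \]
which proves both bounds on the buffer. \qed
\end{proof}

\section{Rerouting}\label{sec:reroute}
We now divide a solution along a split, in such a way that its two halves interact only through few vertices.

Given a split, we sort the edges into groups. Each component of $G-X$ contributes the group of edges with an end in it, and each edge with both ends in $X$ is a group of its own. Every group has at most $|E|/2$ edges. We add groups to a set $E_1$, in a fixed order, until $|E_1|\geq|E|/4$. Let $E_2=E\setminus E_1$ and $E_i^+=E_i\cup E_Z$ for $i\in[2]$.

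\begin{observation}\label{obs:sides}
We have $|E_i|\leq\frac34|E|$ and hence $|E_i^+|\leq\frac78|E|$ for $i\in[2]$. Moreover, $V(E_1)\cap V(E_2)\subseteq X$.
\end{observation}

A \emph{link} $(x,y,b)$ is an auxiliary edge of length $b$ between two distinct vertices $x$ and $y$. Links have no cost and are not part of $G$. We write $S+\mathcal M$ for the graph formed by an edge set $S$ and a set $\mathcal M$ of links. Let
\[ p=\kappa+q\left(\frac{16}{\delta}+1\right)+2\left\lceil\frac{8q\ln n}{\delta}\right\rceil. \]

\begin{lemma}\label{lem:reroute}
Let $P\subseteq V$, let $S\subseteq E$ with $c(S)>0$, and let $\frac{\delta c(S)}{2q}\leq B\leq\frac{\delta c(S)}{q}$. Take a split as in Lemma~\ref{lem:split}. Then there are sets $S_1\subseteq E_1^+$, $S_2\subseteq E_2^+$ and $P'\supseteq P$ with $|P'\setminus P|\leq p$ such that the following holds.
\begin{itemize}
\item[(i)] $c(S_1)+c(S_2)\leq(1+3\delta)c(S)$.
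\item[(ii)] Let $\mathcal M_i$ consist of the links $(x,y,d^{S_i}(x,y))$ for all distinct $x,y\in P'$ that are connected in $S_i$, and let $\mathcal M=\mathcal M_1\cup\mathcal M_2$. For $i\in[2]$ and all $x,y\in P'\cup V(E_i)$,
\[ d^{S_i+\mathcal M}(x,y)\leq(1+\delta)\,d^S(x,y). \]
\end{itemize}
\end{lemma}
\begin{proof}
In this proof, all walls are those of $\Sigma$. Let $F$ be the set of edges of the walls of level at most $J$. Then $F\subseteq E_Z$ and $c(F)\leq qB\leq\delta c(S)$. Put $S_i=(S\cap E_i^+)\cup F$. We get (i) from
\[ c(S_1)+c(S_2)\leq c(S)+c(S\cap E_Z)+2c(F). \]

We call the vertices of $P'$ \emph{portals}. They are the vertices of $P\cup A\cup R$ and the following ones.
\begin{itemize}
\item[(a)] On each wall of level $j\leq J$, we greedily choose at most $16/\delta+1$ vertices such that every vertex of the wall is within length $\delta2^j/16$ of a chosen one, measured along the wall.
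\item[(b)] We have $B/2\geq\delta c(S)/(4q)$. By Lemma~\ref{lem:hit}, there are at most $\lceil8q\ln(n)/\delta\rceil$ edges of $S$ such that every canonical $\ell$-shortest path of $(V,S)$ of cost greater than $B/2$ contains one of them. We choose both ends of these edges.
\end{itemize}
Thus, $|P'\setminus P|\leq p$.

For (ii), we may assume that $x$ and $y$ are distinct and connected in $S$. Let $Q$ be the canonical $\ell$-shortest $x$-$y$-path of $(V,S)$. By cutting $Q$ at its portals, we may also assume that no inner vertex of $Q$ is a portal. Call a walk \emph{usable} if it lies in $S_i$, or if it joins two portals and lies in $S_1$ or in $S_2$. The ends of a usable walk are joined in $S_i+\mathcal M$ by a path that is no longer than the walk. It therefore suffices to find an $x$-$y$-walk of length at most $(1+\delta)\ell(Q)$ that is a concatenation of usable walks.

If $c(Q)>B/2$, then $Q$ contains an edge chosen in (b). Both ends of this edge are portals, so $Q$ consists of this edge and is usable. From now on, let $c(Q)\leq B/2$. Call a subpath of $Q$ \emph{plain} if none of its inner vertices lies on a wall. We use two facts.
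\begin{itemize}
\item[(F1)] The edges of a plain subpath all lie in $E_1$ or all lie in $E_2$. They lie in $E_i$ if the subpath contains an end of $Q$ that is neither a portal nor on a wall.
\item[(F2)] If a subpath $Q'$ of $Q$ meets a wall $\sigma$ of level $j$ and $\ell(Q')\leq2^{j-2}$, then all edges of $Q'$ lie in $S_1\cap S_2$.
\end{itemize}
Fact (F1) follows from Observation~\ref{obs:sides}, since the inner vertices of a plain subpath avoid $X$, and since such an end of $Q$ lies in $V(E_i)\setminus X$. For (F2), note that $w_{j-1}(Q')\leq\frac12+\frac12$. Only the ends of $Q'$ can lie in $A$, and $\sigma$ avoids $A$. Hence, all vertices of $Q'$ outside $A$ belong to $Z(\sigma)$, and every edge of $Q'$ has such an end. These edges thus lie in $S\cap E_Z$.

If $Q$ meets no wall, it is usable by (F1). If it meets a wall of level $j$ with $\ell(Q)\leq2^{j-2}$, it is usable by (F2). The latter case includes all walls of level $J+1$. So we may assume that $Q$ meets a wall, and that every wall it meets has a level $j\leq J$ with $2^{j-2}<\ell(Q)$.

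Traverse $Q$ from $x$ to $y$, and let $z_1$ be the first vertex on a wall. Given $z_a$, choose a wall that contains it and let $j_a$ be its level. Let $u_a$ be the last vertex of $Q[z_a,y]$ with $\ell(Q[z_a,u_a])\leq2^{j_a-2}$. Let $z_{a+1}$ be the first vertex strictly after $u_a$ that lies on a wall, if there is one. This defines $z_1,\dots,z_s$. For $a<s$ we have $2^{j_a-2}<\ell(Q[z_a,z_{a+1}])$, and we also have $2^{j_s-2}<\ell(Q)$. Therefore,
\[ \sum_{a=1}^s2^{j_a-2}\leq2\,\ell(Q). \]
At each $z_a$, insert a detour along the chosen wall to a portal $p_a$ given by (a), and back. The total length of these detours is at most
\[ \sum_{a=1}^s2\cdot\frac{\delta\,2^{j_a}}{16}=\frac\delta2\sum_{a=1}^s2^{j_a-2}\leq\delta\,\ell(Q). \]

Cut the resulting walk at the turning points $p_1,\dots,p_s$. The detours lie in $F\subseteq S_1\cap S_2$, and the subpaths $Q[z_a,u_a]$ lie in $S_1\cap S_2$ by (F2). Apart from these, each piece consists of exactly one of the plain subpaths $Q[x,z_1]$, $Q[u_a,z_{a+1}]$ and $Q[u_s,y]$. By (F1), each piece lies in $S_1$ or in $S_2$, so every piece between two portals is usable. If $x$ is not a portal, then either $x=z_1$ or $x$ is on no wall. In both cases, the first piece lies in $S_i$. If $y$ is not a portal, then either $y=u_s$ or $y$ is on no wall, and the last piece lies in $S_i$. \qed
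\end{proof}

\section{Approximating the Non-Dominated Set}\label{sec:scheme}
We first turn Lemma~\ref{lem:reroute} into a recursive algorithm for bounded lengths. It allows a separate distance bound for every edge. Afterwards, we use the uniform stretch of the MSp to remove the bound on the lengths.

\begin{definition}[Edge Demand Problem]
An instance consists of a graph $G=(V,E)$ with costs $c\colon E\to\mathbb N$ and lengths $\ell\colon E\to[\Delta]$, a set $D\subseteq E$ of \emph{demands}, and a rational bound $L_e>0$ for every $e\in D$. A set $S\subseteq E$ is \emph{feasible} if $d^S(u,v)\leq L_e$ for all $e=\{u,v\}\in D$. The goal is a feasible set of minimum cost.
\end{definition}

\begin{lemma}\label{lem:demand}
Let $I$ be a feasible Edge Demand instance on a $K_h$-minor-free graph. In time $2^{\poly(\log(n\Delta),1/\eps)}|I|^{\mathcal O(1)}$, we can compute a set $S$ whose cost is at most $1+\eps$ times the optimum and which satisfies $d^S(u,v)\leq(1+\eps)L_e$ for all $e=\{u,v\}\in D$.
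\end{lemma}
\begin{proof}
Let $H=\lceil\log_{8/7}n^2\rceil$, $\delta=\eps/(8H)$ and $\beta_a=(1+\delta)^a$. Let $q$ and $p$ be as above. They depend only on $h$, $n$, $\Delta$ and $\delta$.

A \emph{task} $\mathcal T=(E',D',\mathcal A,\mathcal P)$ consists of edges $E'\subseteq E$, demands $D'\subseteq D\cap E'$ and two sets of links. The \emph{assumptions} $\mathcal A$ are connections that may be used for free. The \emph{promises} $\mathcal P$ are connections that have to be built. Formally, $S\subseteq E'$ is \emph{$\beta$-feasible} for $\mathcal T$ if the following holds when every edge $e\in S$ is given the length $\ell(e)/\beta$, while links keep their lengths:
\begin{itemize}
\item for every $(x,y,b)\in\mathcal P$, there is an $x$-$y$-path of length at most $b$ in $S$;
\item for every $e=\{u,v\}\in D'$, there is a $u$-$v$-path of length at most $L_e$ in $S+\mathcal A$.
\end{itemize}
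This property is preserved when $\beta$ grows or edges are added to $S$.

A task at recursion depth $a$ is processed as follows. Here, $P$ denotes the set of ends of its links.
\begin{enumerate}
\item If the set of edges of cost $0$ in $E'$ is $\beta_H$-feasible, return it. Otherwise, if $|E'|\leq1$, return $E'$ if it is $\beta_H$-feasible, and fail if it is not.
\item Enumerate all combinations of
\begin{itemize}
\item a budget $B=\delta m\,c(e)/q$, where $m\in[|E'|]$, $e\in E'$ and $c(e)>0$,
\item a split of $(V,E')$ for $B$, which determines $E_1,E_2,E_1^+,E_2^+\subseteq E'$,
\item a set $P'\supseteq P$ with $|P'\setminus P|\leq p$, and
\item sets $\mathcal P_1,\mathcal P_2$ of links on $P'$, each with at most one link per pair of vertices, and with lengths in $\{b/\beta_{a+1}:b\in[n\Delta]\}$.
\end{itemize}
Keep a combination if, for every $(x,y,b)\in\mathcal P$, the links of $\mathcal P_1\cup\mathcal P_2$ contain an $x$-$y$-path of length at most $b$.
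\item For each combination that is kept, process the two tasks
\[ \mathcal T_i=(E_i^+,\;D'\cap E_i,\;\mathcal A\cup\mathcal P_1\cup\mathcal P_2,\;\mathcal P_i),\qquad i\in[2], \]
at depth $a+1$. If both succeed, the union of their results is a candidate. Return a cheapest candidate, or fail if there is none.
\end{enumerate}
We start with the task $(E,D,\emptyset,\emptyset)$ at depth $0$.

\emph{Running time.} By Observation~\ref{obs:sides}, a task at depth $a$ has at most $(7/8)^an^2$ edges. Hence, Step~2 is only reached for $a<H$, and $|P'|\leq Hp$ throughout. For given $A$ and $B$, the walls and their zones can be computed, and the conditions on a split can be tested, in polynomial time. The number of combinations in Step~2 is at most
\[ n^4\cdot(n+1)^{\kappa+q}(M+1)^q\cdot(n+1)^p\cdot(n\Delta+1)^{(Hp)^2}=2^{\poly(\log(n\Delta),1/\eps)}. \]
The depth is $\mathcal O(\log n)$, so the claimed running time follows.

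\emph{Every returned set is $\beta_H$-feasible.} This is clear for Step~1. In Step~3, let $S_1$ and $S_2$ be $\beta_H$-feasible for $\mathcal T_1$ and $\mathcal T_2$. Every link of $\mathcal P_1\cup\mathcal P_2$ is a promise of one of these tasks. It can thus be replaced by a path of $S_1\cup S_2$ whose scaled length is no greater. By the test in Step~2, the set $S_1\cup S_2$ fulfils all promises of $\mathcal P$. Every demand of $D'$ belongs to one of the two tasks, and the same replacement turns its path into a sufficiently short walk in $(S_1\cup S_2)+\mathcal A$.

\emph{If a task at depth $a$ has a $\beta_a$-feasible set $S$, then a set of cost at most $(1+3\delta)^{H-a}c(S)$ is returned.} We use induction on $H-a$. If the first test of Step~1 succeeds, there is nothing to show. Otherwise, $c(S)>0$. If moreover $|E'|\leq1$, then $S=E'$ is returned.

In the remaining case, let $e$ be a most expensive edge of $S$ and $m=\lfloor c(S)/c(e)\rfloor$. Then $c(S)/2\leq m\,c(e)\leq c(S)$, so Lemma~\ref{lem:reroute} applies to $(V,E')$, $P$, $S$ and $B=\delta m\,c(e)/q$. Take the resulting split and the sets $S_1,S_2,P'$. Let $\mathcal P_i$ be $\mathcal M_i$ with all lengths divided by $\beta_{a+1}$. This combination is enumerated in Step~2. Give the edges of $S_i$ the lengths $\ell/\beta_{a+1}$. Then Lemma~\ref{lem:reroute}(ii) states that any $x,y\in P'\cup V(E_i)$ have distance at most
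\begin{equation}\label{eq:scaled}
(1+\delta)\,d^S(x,y)/\beta_{a+1}=d^S(x,y)/\beta_a
\end{equation}
in $S_i+(\mathcal P_1\cup\mathcal P_2)$.

For a promise $(x,y,b)\in\mathcal P$, the value \eqref{eq:scaled} is at most $b$. On a corresponding path, every maximal subpath in $S_i$ has both ends in $P'$ and can be replaced by a link of $\mathcal P_i$. Hence, the combination is kept.

Next, we show that $S_i$ is $\beta_{a+1}$-feasible for $\mathcal T_i$. It fulfils $\mathcal P_i$ by definition. For a demand $\{u,v\}\in D'\cap E_i$, take the path in $S+\mathcal A$ that witnesses the $\beta_a$-feasibility of $S$. Its maximal subpaths in $S$ have their ends in $P\cup\{u,v\}\subseteq P'\cup V(E_i)$. By \eqref{eq:scaled}, each of them can be replaced by a path in $S_i+(\mathcal P_1\cup\mathcal P_2)$ without increasing the scaled length. By induction and Lemma~\ref{lem:reroute}(i), the combination yields a candidate of cost at most
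\[ (1+3\delta)^{H-a-1}\bigl(c(S_1)+c(S_2)\bigr)\leq(1+3\delta)^{H-a}c(S). \]

Finally, an optimal solution of $I$ is $\beta_0$-feasible for the initial task, and $\beta_H\leq(1+3\delta)^H\leq e^{3\eps/8}\leq1+\eps$. \qed
\end{proof}

\subsubsection{Arbitrary Lengths.}
In the MSp, the path that spans an edge $e$ cannot use edges longer than $t\,\ell(e)$. Edges that are much shorter than $e$ can be treated as free, because they have to be spanned anyway. This lets us handle a few consecutive length classes at a time.

\begin{lemma}\label{lem:single}
Let $I$ be an MSp instance on a $K_h$-minor-free graph, together with a rational $t\geq1$. In time $2^{\poly(\log(nt),1/\eps)}|I|^{\mathcal O(1)}$, we can compute a spanner $S$ with $f_1(S)\leq(1+\eps)\OPT(t)$ and $f_2(S)\leq(1+\eps)t$.
\end{lemma}
\begin{proof}
Let $s=5/\eps$, $\eta=1/s$ and $K=\lceil2nst\rceil$. The \emph{class} of an edge $e$ is $\lfloor\log_K\ell(e)\rfloor$. For $a\in\mathbb Z$, we define an Edge Demand instance $I_a$ on the edges of class at most $a+s$.
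\begin{itemize}
\item Edges of class at least $a-1$ keep their cost. All other edges have cost $0$.
\item An edge $e$ has length $\lceil\ell(e)/K^{a-1}\rceil\in[K^{s+2}]$.
\item The demands are the edges of the classes $a,\dots,a+s-1$. Their bounds are $L_e=t\,\ell(e)/K^{a-1}+n$.
\end{itemize}
Let $S^*$ be a spanner that attains $\OPT(t)$. For a demand $e$ of $I_a$, it contains a path between the ends of $e$ of length at most $t\,\ell(e)<K^{a+s+1}$. All edges of this path belong to $I_a$, and its rounded length is at most $L_e$. So $I_a$ is feasible, and its optimum is at most the cost $W_a$ of the edges of $S^*$ in the classes $a-1,\dots,a+s$.

At most $s|E|$ of these instances have a demand. We apply Lemma~\ref{lem:demand} to each of them with accuracy $\eta$, and let $S_a$ be the result without its edges of class less than $a-1$. For all other $a$, let $S_a=\emptyset$. Since $\log K^{s+2}=\poly(\log(nt),1/\eps)$, this takes the claimed time. For each residue modulo $s$, we form the union of the sets $S_a$ with $a$ in this residue class. We return the cheapest of these unions, and call it $S$.

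We have $\sum_aW_a=(s+2)\OPT(t)$. By averaging over the residues,
\[ c(S)\leq(1+\eta)(1+2\eta)\OPT(t)\leq(1+\eps)\OPT(t). \]

For the stretch, we show $d^S(u,v)\leq(1+\eps)t\,\ell(e)$ for every edge $e=\{u,v\}$, by induction on its class. The edge $e$ is a demand of $I_a$ for one $a$ in the chosen residue class. From $\ell(e)\geq K^a$ we get $nK^{a-1}\leq\eta\,\ell(e)/2$. The solution computed for $I_a$ contains a $u$-$v$-path of original length at most
\[ (1+\eta)L_eK^{a-1}\leq(1+\eta)(1+\eta/2)\,t\,\ell(e). \]
Fewer than $n$ of its edges are missing from $S$, and each of these has class less than $a-1$. By induction, each of them can be replaced by a path in $S$ of length at most $2tK^{a-1}$. This adds at most $\eta\,t\,\ell(e)$ in total. Hence, $d^S(u,v)\leq(1+3\eta)t\,\ell(e)$, and Observation~\ref{obs:edges} completes the proof. \qed
\end{proof}

Now apply Lemma~\ref{lem:single} with accuracy $\eps/3$ to $t=(1+\eps/3)^i$ for $i=0,1,\dots$, up to the first value that is at least $T$. Let $S$ be any spanner with $f_2(S)\leq T$. One of these values satisfies $f_2(S)\leq t\leq(1+\eps/3)f_2(S)$. The spanner computed for it has cost at most $(1+\eps/3)f_1(S)$ and stretch at most $(1+\eps/3)^2f_2(S)\leq(1+\eps)f_2(S)$. This proves Theorem~\ref{thm:main}.

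For Corollary~\ref{cor:front}(a), note that the stretch of any spanner is at most $n$ times the ratio of the largest to the smallest length. In case (b), a minimum spanning tree with respect to $\ell$ is also a cheapest spanner. It joins the ends of every edge $e$ by at most $n-1$ edges of length at most $\ell(e)$. Hence, every point of $\mathcal Y_N$ has stretch less than $n$, and $T=n$ suffices.

\section{Inapproximability}\label{sec:hard}
We reduce from Vertex Cover on cubic graphs, which is \textbf{NP}-hard to approximate within $1+\eps_0$ for some constant $\eps_0\in(0,1]$ \cite{AK00}. We place the vertices in a grid so that each edge corresponds to a pair of consecutive rows or columns. This resembles the hardness of hitting axis-parallel slabs shown by Chan and Grant \cite{CG14}. Let $\eps_1=\eps_0/5$, and let $\vc$ denote the size of a minimum vertex cover.

Let $G_0$ be a cubic graph with vertex set $[\nu]$, and identify its edges with the numbers in $[3\nu/2]$. We construct a graph $G_1$. For a vertex $v$ with incident edges $e_1<e_2<e_3$, it contains the path
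\[ a_{v,e_1},\;b_{v,e_1},\;a_{v,e_2},\;b_{v,e_2},\;a_{v,e_3}. \]
We call the edges of these paths \emph{horizontal}. For every edge $e=\{v,v'\}$ of $G_0$, we add the \emph{vertical} edge $\{a_{v,e},a_{v',e}\}$.

\begin{lemma}\label{lem:vc}
It is \textbf{NP}-hard to compute a vertex cover of $G_1$ of size at most $(1+\eps_1)\vc(G_1)$.
\end{lemma}
\begin{proof}
Given a cover of $G_0$, take the three $a$-vertices for each of its members and the two $b$-vertices for all other $v$. This shows $\vc(G_1)\leq2\nu+\vc(G_0)$. Conversely, a cover $U$ of $G_1$ has at least two vertices on the path of each $v$, and at least three if it contains an $a$-vertex of this path. The vertices $v$ of the latter kind form a cover of $G_0$ of size at most $|U|-2\nu$. As $G_0$ is cubic, $\nu\leq2\vc(G_0)$. If $|U|\leq(1+\eps_1)\vc(G_1)$, we thus obtain a cover of $G_0$ of size at most $(1+5\eps_1)\vc(G_0)$. \qed
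\end{proof}

Let $g=11\nu$. We assign to each vertex of $G_1$ a point $(x,y)\in[g]^2$ in column $x$ and row $y$, and call these points \emph{sites}. The path of $v$ occupies the rows $5v-3,\dots,5v+1$ in its order. For $e=\{v,v'\}$ with $v<v'$, the vertices $a_{v,e}$, $a_{v',e}$, $b_{v,e}$ and $b_{v',e}$, as far as they exist, occupy the columns $7e-5$, $7e-4$, $7e-2$ and $7e$, respectively.

\begin{observation}\label{obs:sites}
Every row and every column contains at most one site, and no site lies on the boundary of the grid. Every edge of $G_1$ joins sites $(x,y)$ and $(x',y')$ with $x<x'$ and $y<y'$. Here, $y'=y+1$ if the edge is horizontal, and $x'=x+1$ if it is vertical. For a site $(x,y)$, column $x-1$ is empty or has its site in a lower row, so $(x-1,y+1)$ is not a site.
\end{observation}

We now construct the MSp instance. For every point $z=(x,y)\in[g]^2$, create vertices $z^-$ and $z^+$ and join them by an edge, the \emph{gate} of $z$. Join $z^+$ to $(x+1,y)^-$ and to $(x,y+1)^-$, as far as these exist. The gates of the sites have cost $1$, and all other edges so far have cost $0$. For each horizontal edge of $G_1$ between the rows $y$ and $y+1$, add a \emph{request} edge from $(1,y)^-$ to $(g,y+1)^+$. For each vertical edge between the columns $x$ and $x+1$, add a request from $(x,1)^-$ to $(x+1,g)^+$. Requests have cost $g$. All lengths are $1$, and $t=2g+1$.

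Without the requests, the graph is part of a hexagonal grid. Each end of a request takes the place of an edge that is missing at the boundary, so the graph is degree-3 bounded. The horizontal requests join the left and the right side in an order-preserving way, and the vertical requests do the same for the bottom and the top. Hence, the graph embeds in the torus.

Define $\varphi(z^-)=2(x+y)$ and $\varphi(z^+)=2(x+y)+1$ for $z=(x,y)$. We call a path \emph{monotone} if it contains no request and $\varphi$ increases along it.

\begin{lemma}\label{lem:monotone}
Consider the request of an edge $\{z,z'\}$ of $G_1$. Every monotone path between its ends uses the gate of $z$ or the gate of $z'$. For each of these two gates, there is such a path on which all other edges have cost $0$.
\end{lemma}
\begin{proof}
By symmetry, let the edge be horizontal, with $z=(x,y)$, $z'=(x',y+1)$ and $1<x<x'<g$. A monotone path from $(1,y)^-$ to $(g,y+1)^+$ follows row $y$ up to some column $x^*$ and then follows row $y+1$. It uses the gate of $z$ if and only if $x^*\geq x$, and the gate of $z'$ if and only if $x^*\leq x'$. At least one of these conditions holds. The two rows contain no other site, so the choices $x^*=g$ and $x^*=1$ give the required paths. \qed
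\end{proof}

Every edge other than a request changes $\varphi$ by exactly $1$, and the values at the ends of a request differ by $t$. Hence, a path without requests between these ends has length at most $t$ if and only if it is monotone.

Given a vertex cover of $G_1$, take the gates of its sites and all edges of cost $0$. By Lemma~\ref{lem:monotone}, the ends of every request are at distance at most $t$. A missing gate of a site $z=(x,y)$ is bypassed by the path
\[ z^-,\;(x-1,y)^+,\;(x-1,y+1)^-,\;(x-1,y+1)^+,\;(x,y+1)^-,\;z^+, \]
which has length $5\leq t$ and, by Observation~\ref{obs:sites}, cost $0$. With Observation~\ref{obs:edges}, we get $\OPT(t)\leq\vc(G_1)\leq5\nu$.

Conversely, let $S$ be a spanner of stretch at most $t$ and cost at most $(1+\eps_1)\OPT(t)<g$. It contains no request, so it contains a monotone path for each of them. By Lemma~\ref{lem:monotone}, the sites whose gates lie in $S$ form a vertex cover of $G_1$ of size at most $(1+\eps_1)\vc(G_1)$. Together with Lemma~\ref{lem:vc}, this proves Theorem~\ref{thm:exact}.

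\subsubsection{The Directed Case.}
Orient all edges of the instance above in the direction of increasing $\varphi$. Let $\omega=2\lceil\alpha\rceil$ and $t=(2g+1)\omega$. Requests keep length $1$, and all other arcs get length $\omega$. For every site $z$, add a \emph{bypass} from $z^-$ to $z^+$ through a new vertex. Both of its arcs have cost $0$ and length $t\omega/2$. The resulting digraph is acyclic, toroidal and degree-4 bounded.

A vertex cover of $G_1$ again yields a directed spanner of stretch at most $t$ whose cost is the size of the cover. Indeed, a monotone path for a request has length $t$, and a bypass is $t$ times as long as its gate. Conversely, consider a directed spanner of stretch at most $\alpha t$ and cost at most $(1+\eps_1)\OPT(t)<g$. It contains no request, and it joins the ends of each request by a directed path of length at most $\alpha t<t\omega$. Such a path contains no bypass, so it is a monotone path of the original graph. Lemmas~\ref{lem:vc} and~\ref{lem:monotone} now prove Theorem~\ref{thm:directed}.

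\subsubsection{General Graphs.}
In an unweighted instance, every stretch is an integer by Observation~\ref{obs:edges}. For $\eps<1/2$, an $\eps$-Pareto set therefore contains a spanner of stretch at most $2$ and cost at most $(1+\eps)\OPT(2)$. Computing such a spanner is \textbf{NP}-hard on the class of all graphs \cite{Kor01}. Every other minor-closed class excludes some $K_h$, so Corollary~\ref{cor:front}(a) applies to it. This proves Corollary~\ref{cor:dichotomy}.

\section{Conclusion}\label{sec:conclusion}
On undirected minor-free graphs, the trade-off between cost and stretch can be approximated arbitrarily well in quasi-polynomial time, up to any quasi-polynomial stretch. The exponents in our running time are large, and we do not know whether polynomial time is possible. We also do not know whether the dependence on $\log T$ can be removed. It matters for instances that combine very large length ratios with unrelated costs, where non-dominated points of exponential stretch can occur.

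Both reductions in Section~\ref{sec:hard} use two families of cycles that cross each other exactly once, which is impossible in the plane. They therefore leave open whether, for independent costs and lengths, planar graphs admit a scheme with exact stretch, and whether planar digraphs admit a scheme at all.

\end{document}
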